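\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathbb{H}}
\newcommand{\Spin}{\mathsf{S}}
\newcommand{\dd}{\bm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ent}{\operatorname{\mathsf{Ent}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of the log-Sobolev inequality for weakly coupled\\
spin systems of higher order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Konstantopoulos and Papageorgiou on
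unbounded spin systems on $\Z^d$. Suppose that the single-site measure
$e^{-\phi}dx/Z$ satisfies a log-Sobolev inequality, that the phase $\phi$ is
radially confining, and that the interaction is nonnegative, radially
nondecreasing and dominated by the phase. Then, for small couplings, the Gibbs
measure, assumed as in their work to exist and be unique, satisfies a
log-Sobolev inequality. The proof repeatedly averages out the spin that carries
the largest part of the Dirichlet form. It needs no spectral gap uniform in the
boundary conditions and no decomposition of the lattice, and it dispenses with
five of the twelve original conditions.
\end{abstract}

\section{Introduction}

A log-Sobolev inequality for a Gibbs measure yields a spectral gap, Gaussian
concentration and exponential decay of entropy along the associated dynamics.
For unbounded spins with interactions of at most quadratic growth, such
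inequalities were obtained by Zegarli\'nski \cite{Z2}, Yoshida \cite{Y} and
Bodineau and Helffer \cite{BH}. Criteria for passing from one site to many are
due to Otto and Reznikoff \cite{OR} and Marton \cite{M}. Inglis and Papageorgiou
\cite{IP} allowed faster growth, assuming a one site inequality uniform in the
boundary conditions. Papageorgiou \cite{Pa} assumed the inequality only for the
measure without interactions, in the quadratic case. Konstantopoulos and
Papageorgiou \cite[Theorem 2.1]{KP} did the same for interactions of higher
order, and it is their theorem that we prove again here.

The proof in \cite{KP}, like those in \cite{IP,Pa}, follows the scheme of
Zegarli\'nski \cite{Z1,GZ}, integrating alternately over the even and the odd
sublattice. It requires a one site spectral gap uniform in the boundary
conditions, a covariance lemma, and two families of sweeping out inequalities,
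one for $\E f$ and one for $\sqrt{\E f^2}$. Both families, and a weak
log-Sobolev inequality, must then be extended from a site to a sublattice.

Two observations remove most of this work. The first is to compare $f$ only with
$g=\sqrt{\E^i f^2}$, where $\E^i$ averages the spin at $i$. The errors in the one
site entropy bound and in the sweeping out inequality are then bounded by the
same weighted norm of $f-g$, which is absorbed once. The second is to choose the
site $i$ at which $\nu|\nabla_i f|^2$ is largest, $\nu$ being the Gibbs measure.
Replacing $f$ by $g$ then lowers the Dirichlet form by at least half of this
number, and lowers the entropy by at most a constant times this number. Iterating
gives the theorem. We never estimate an average over more than one site.

Several ingredients are borrowed. Lemma \ref{coer} is a U-bound in the sense of
Hebisch and Zegarli\'nski \cite{HZ}, proved by the same integration by parts as
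in \cite{IP,KP}. The change of function in Lemma \ref{onesite}, its combination
with Rothaus' lemma \cite{R}, and the use of a U-bound to absorb error terms all
occur in \cite{KP}. Telescoping the entropy along conditional expectations is
Zegarli\'nski's idea. Single-site averaging underlies Dobrushin's uniqueness
theorem \cite{D}, and Marton \cite{M} works with a Gibbs sampler. Selecting the
largest partial gradient is the Gauss--Southwell rule of coordinate descent
(see \cite{N}, and \cite{MM} for optimized scans of Gibbs samplers). Our
convergence argument adapts that of Jones \cite{J} for projection pursuit. We are
not aware of an earlier use of this rule to prove a log-Sobolev inequality. All
the lemmas are proved below.

\subsection{General framework}

The spin space $\Spin$ is a nilpotent Lie group on $\R^N$, with Haar measure $dx$
and a H\"ormander system of left-invariant vector fields $X^1,\dots,X^\ell$. Put
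$\nabla=(X^1,\dots,X^\ell)$ and $\Delta=\sum_\alpha(X^\alpha)^2$. Derivatives are
taken in the sense of distributions. The group structure enters only through
three standard facts: each $X^\alpha$ is antisymmetric with respect to $dx$; there
are compactly supported cutoffs $0\le\chi_m\uparrow1$ with $|\nabla\chi_m|\le1$;
and a compactly supported $u$ with $u,|\nabla u|\in L^2(dx)$ can be approximated
in $L^2(dx)$, together with its gradient, by mollification.

We are given a function $\dd:\Spin\to[0,\infty)$, to be thought of as the distance
from the identity, a phase $\phi:\Spin\to\R$ with $e^{-\phi}$ integrable, and an
interaction $V:\Spin^2\to[0,\infty)$. All three are continuous with locally
bounded gradients. Each pair of nearest neighbours $i\sim j$ in $\Z^d$ carries a
coupling $J_{ij}\ge0$, and $J:=\sup J_{ij}$. For finite $\Lambda\subset\Z^d$, let
$\E^\Lambda$ be the probability measure in the variables $x_\Lambda$ with density
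proportional to
\[
\exp\Big(-\sum_{i\in\Lambda}\phi(x_i)
-\sum_{\{i,j\}:\ i\sim j,\ \{i,j\}\cap\Lambda\ne\emptyset}J_{ij}V(x_i,x_j)\Big),
\]
the other spins serving as boundary conditions. With
$\mu(dx)=e^{-\phi}dx/\int e^{-\phi}dx$, the one site measure is
\begin{equation}\label{Ei}
\E^i(dx_i)=Z_i^{-1}e^{-W_i}\mu(dx_i),\qquad
W_i=\sum_{j\sim i}J_{ij}V(x_i,x_j)\ge0,\qquad 0<Z_i\le1 .
\end{equation}
A probability measure $\nu$ on $\Spin^{\Z^d}$ is a Gibbs measure if
$\nu\E^\Lambda=\nu$ for all finite $\Lambda$. As in \cite{KP}, we assume that
there is exactly one. We take $V$ and $J_{ij}$ symmetric only to make the
$\E^\Lambda$ consistent; about these measures the proof uses no more than
\eqref{Ei} and the positivity of their densities.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\nu)$,
and $\ent_\pi F=\pi\big(F\log(F/\pi F)\big)$ for a probability measure $\pi$. By
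$\nabla_jf$ we mean the gradient in $x_j$, for almost every value of the other
spins. The Dirichlet form is
\[
\DD(f)=\nu|\nabla f|^2=\sum_{j\in\Z^d}\|\nabla_jf\|^2 .
\]
Functions may depend on infinitely many spins.

\subsection{The Heisenberg group}\label{heis}

The main non-Euclidean example is the Heisenberg group $\He_1$, that is, $\R^3$
with $X^1=\partial_1-\frac12x_2\partial_3$ and
$X^2=\partial_2+\frac12x_1\partial_3$. Here $\dd$ is the Carnot--Carath\'eodory
distance from the identity. It is known that $|\nabla\dd|=1$ almost everywhere,
that $\Delta\dd\le K/\dd$ as distributions for some constant $K$, and that for
$p\ge2$ the probability measure proportional to $e^{-\dd^p}dx$ satisfies a
log-Sobolev inequality (see \cite{HZ} and \cite[Section 1.2]{KP}). These facts
are used only for Corollary \ref{corH}.

\section{Assumptions and main results}

\paragraph{The main assumption.} There is $c>0$ such that, for smooth $u$,
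\begin{equation}\label{LS}
\ent_\mu u^2\le c\,\mu|\nabla u|^2 .
\end{equation}
The usual linearization gives $\mu u^2-(\mu u)^2\le\frac c2\,\mu|\nabla u|^2$. By
cutoff and mollification, both inequalities hold whenever
$u,|\nabla u|\in L^2(\mu)$.

\paragraph{Assumptions on the phase and the interaction potential.} There are
$p\ge2$ and positive constants $\tau,\theta,a,b,k$ such that
\begin{gather}
|\nabla\dd|\le\tau,\qquad \Delta(\dd^2/2)\le\theta,\label{A1}\\
\dd\,\langle\nabla\dd,\nabla\phi\rangle\ge a\dd^p-b,\qquad
\langle\nabla\dd(x),\nabla_xV(x,y)\rangle\ge0,\label{A2}\\
V+|\nabla_xV|^2+|\nabla_yV|^2\le k\big(1+\dd(x)^p+\dd(y)^p\big).\label{A3}
\end{gather}

\begin{thm}\label{main}
Assume \eqref{LS}--\eqref{A3}. There are $J_0>0$ and $\mathfrak C<\infty$,
depending only on $d$ and the constants in these assumptions, such that if
$J\le J_0$ and $\nu$ is the unique Gibbs measure, then
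\[
\nu\Big(f^2\log\frac{f^2}{\nu f^2}\Big)\le\mathfrak C\,\nu|\nabla f|^2
\]
for every $f\in L^2(\nu)$ with $\nu|\nabla f|^2<\infty$.
\end{thm}

This contains \cite[Theorem 2.1]{KP}. Indeed, the first five conditions of that
paper are $\nabla\phi=\phi_1\nabla\dd$; $\nabla_xV=U\nabla\dd$ with $U\ge0$;
$0<\xi\le|\nabla\dd|\le\tau$; $|\Delta\dd|\le\theta'/\dd$; and
$\dd\phi_1\ge k_0\phi\ge k_0\dd^p$. They give
\[
\Delta(\dd^2/2)\le\tau^2+\theta',\qquad
\dd\langle\nabla\dd,\nabla\phi\rangle\ge\xi^2k_0\dd^p,\qquad
\langle\nabla\dd,\nabla_xV\rangle=U|\nabla\dd|^2\ge0 .
\]
Its conditions (2.8) and (2.9) bound $|\nabla V|^2$ and $V$ by a multiple of
$1+\dd(x)^s+\dd(y)^s$ with $s\le p$. The gradient bound is applied there in both
variables, which for symmetric $V$ makes no difference. So \eqref{A3} holds too.
Conditions (2.6), (2.7) and (2.10)--(2.12) of \cite{KP} are not needed.

The smallness of $J$ is not repeated in the statement of \cite[Theorem 2.1]{KP},
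but it is imposed throughout the proof, for instance in Lemma 4.1 and
Proposition 5.1 there. We therefore regard it as part of that theorem, and we
claim nothing for large $J$. With no restriction on the couplings the statement
is false, as Section \ref{counter} shows.

\subsection{The case of the Heisenberg group}

\begin{cor}\label{corH}
On $\He_1$, let $\phi=\dd^p+\kappa\,\dd^{p-1}\cos\dd$ and
$V(x,y)=(\dd(x)+\dd(y))^r$, where $p\ge2$, $1\le r\le(p+2)/2$ and $|\kappa|<p$.
Suppose that $\mu$ satisfies \eqref{LS}, as it does for $\kappa=0$. If $J$ is
small enough and $\nu$ is the unique Gibbs measure, then $\nu$ satisfies a
log-Sobolev inequality.
\end{cor}

Sections \ref{s3} and \ref{s4} each prove one inequality for $\E^i$. Section
\ref{s5} combines them to describe the effect of averaging one spin, and Section
\ref{s6} proves Theorem \ref{main}. Section \ref{s7} contains the examples and is
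not needed for the theorem. The letter $C$ denotes constants, changing from line
to line, that depend only on $d$ and the constants in \eqref{LS}--\eqref{A3}.

\section{A coercive inequality for the single-site space}\label{s3}

In this section and the next we fix a site and its boundary conditions, and write
$\E,W,Z$ for $\E^i,W_i,Z_i$. The couplings need not be small.

\begin{lem}\label{coer}
Assume \eqref{A1} and \eqref{A2}. For bounded $h:\Spin\to\R$ with
$\E|\nabla h|^2<\infty$,
\[
\E(\dd^ph^2)\le C\,\E\big(|\nabla h|^2+h^2\big).
\]
In particular $\E\dd^p\le C$.
\end{lem}

\begin{proof}
Let $H=\phi+W$, and suppose first that $h$ has compact support. Testing
$\Delta(\dd^2/2)\le\theta$ against $h^2e^{-H}$ gives
\[
\E\big(h^2\,\dd\langle\nabla\dd,\nabla H\rangle\big)
\le\theta\,\E h^2+2\tau\,\E\big(\dd\,|h|\,|\nabla h|\big).
\]
By \eqref{A2} the left side is at least $a\E(\dd^ph^2)-b\E h^2$. Since
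$\dd^2\le1+\dd^p$, we have
$2\tau\dd|h||\nabla h|\le\frac a2(1+\dd^p)h^2+\frac{2\tau^2}{a}|\nabla h|^2$, and
the inequality follows. For general $h$, apply it to $\chi_mh$ and let
$m\to\infty$.
\end{proof}

\section{A log-Sobolev inequality for the one site measure}\label{s4}

The next inequality has an error term. It bounds $\E h^2$ along with the entropy,
and for this reason no spectral gap for $\E$ will be needed.

\begin{lem}\label{onesite}
Assume \eqref{LS}. Let $f:\Spin\to\R$ lie between two positive constants, with
$\E|\nabla f|^2<\infty$. Put $g=\sqrt{\E f^2}$ and $h=f-g$. Then
\[
\E h^2+\ent_\E f^2\le C\,\E|\nabla f|^2+C\,\E\big[(W+|\nabla W|^2)h^2\big].
\]
\end{lem}

\begin{proof}
We may assume that the right side is finite. Let $u=Z^{-1/2}e^{-W/2}h$, so that
$u^2\,d\mu=h^2\,d\E$. It suffices to bound the left side by $C(A+B)$, where
\[
A=\mu|\nabla u|^2=\E\big|\nabla f-\tfrac12h\nabla W\big|^2,\qquad B=\E(Wh^2).
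\]
Since $0\le\E f\le g$, we have $\E h^2=2g(g-\E f)\ge2(\E h)^2$. Using also
$Z\le1$ and $(1-e^{-W/2})^2\le W/2$, we get
\[
|\mu u|=\big|\sqrt Z\,\E h+\mu\big[(1-e^{-W/2})u\big]\big|
\le\sqrt{\E h^2/2}+\sqrt{B/2}.
\]
Hence $(\mu u)^2\le\frac34\E h^2+\frac32B$. The spectral gap inequality for $\mu$
reads $\E h^2\le(\mu u)^2+\frac c2A$, and so
\begin{equation}\label{var}
\E h^2\le2cA+6B .
\end{equation}
Next, by \eqref{LS} and $Z\le1$,
\begin{equation}\label{enth}
\ent_\E h^2=\ent_\mu u^2+\E\big[(W+\log Z)h^2\big]\le cA+B .
\end{equation}
The lemma follows from \eqref{var}, \eqref{enth} and Rothaus' inequality
$\ent_\E f^2\le\ent_\E h^2+2\E h^2$.

As $h$ is not centred, we recall the proof of the latter. For $0\le t\le1$ let
$v=g+th$, which lies between positive constants, and let $\Phi(t)=\ent_\E v^2$.
Then $\Phi(0)=\Phi'(0)=0$ and, by Jensen's inequality for the first term,
\[
\Phi''(t)=2\,\E\Big(h^2\log\frac{v^2}{\E v^2}\Big)+4\E h^2
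-4\frac{(\E vh)^2}{\E v^2}\le2\ent_\E h^2+4\E h^2 .
\]
Integrating twice gives the required bound on $\Phi(1)=\ent_\E f^2$.
\end{proof}

\section{A sweeping out inequality}\label{s5}

Assume now \eqref{LS}--\eqref{A3} and $J\le1$. Let $\FF$ be the class of functions
$f$ on $\Spin^{\Z^d}$ that lie between two positive constants and have
$\DD(f)<\infty$. For $f\in\FF$ put
\[
T_if=\sqrt{\E^if^2},\qquad M(f)=\max_{j\in\Z^d}\|\nabla_jf\| .
\]
The maximum is attained because $\DD(f)<\infty$. Let $N_i$ consist of $i$ and its
$2d$ neighbours. By \eqref{A3}, for every $j$,
\begin{equation}\label{Psi}
W_i+|\nabla_jW_i|^2\le CJ\Psi_i,\qquad\text{where }
\Psi_i=1+\sum_{l\in N_i}\dd(x_l)^p,
\end{equation}
and $\nu\Psi_i\le C$ by Lemma \ref{coer}.

\begin{lem}\label{sweep}
If $f\in\FF$, then $T_if\in\FF$, $\nabla_iT_if=0$, and for $j\ne i$
\[
\|\nabla_jT_if\|\le\|\nabla_jf\|+\|(f-T_if)\nabla_jW_i\| .
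\]
The last term vanishes unless $j\sim i$.
\end{lem}

\begin{proof}
Let $g=T_if$ and $h=f-g$. Differentiating
$g^2=\int f^2e^{-W_i}\mu(dx_i)\big/\!\int e^{-W_i}\mu(dx_i)$ gives
\[
2g\nabla_jg=2\,\E^i(f\nabla_jf)-\E^i\big[(f^2-g^2)\nabla_jW_i\big].
\]
Fubini's theorem justifies this for weak derivatives: the denominator is
continuous and positive, and $\E^i(|\nabla_jf|+|\nabla_jW_i|)$ belongs to
$L^2(\nu)$, hence is locally integrable in $x_j$ for almost every value of the
other spins. Now $f^2-g^2=(f+g)h$ and $\E^i(f+g)^2\le4g^2$. So the Cauchy--Schwarz
inequality gives
\[
|\nabla_jg|\le\big(\E^i|\nabla_jf|^2\big)^{1/2}
+\big(\E^i|h\nabla_jW_i|^2\big)^{1/2}.
\]
Taking norms in $L^2(\nu)$ proves the inequality. It implies $\DD(g)<\infty$, and
$g$ lies between the same constants as $f$.
\end{proof}

\begin{prop}\label{step}
There is $J_0>0$, depending only on $d$ and the constants in
\eqref{LS}--\eqref{A3}, such that for $J\le J_0$, all $f\in\FF$ and all
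$i\in\Z^d$,
\begin{align}
\|f-T_if\|^2+\nu\big(\ent_{\E^i}f^2\big)&\le C\,M(f)^2,\label{P1}\\
\|\nabla_jT_if\|&\le\|\nabla_jf\|+\frac{M(f)}{12d}\qquad(j\sim i).\label{P2}
\end{align}
\end{prop}

\begin{proof}
Let $M=M(f)$, $h=f-T_if$ and $R^2=J\,\nu(\Psi_ih^2)$, which is finite because $h$
is bounded. By \eqref{Psi}, Lemmas \ref{onesite} and \ref{sweep} give
\begin{equation}\label{withR}
\|h\|^2+\nu\big(\ent_{\E^i}f^2\big)\le C(M^2+R^2),\qquad
\|\nabla_jT_if\|\le\|\nabla_jf\|+CR\quad\text{for all }j.
\end{equation}
In particular $\|\nabla_jh\|\le2M+CR$. Apply Lemma \ref{coer} to $h$ at each site
of $N_i$ and integrate with respect to $\nu$. This gives
\[
R^2\le CJ\Big(\|h\|^2+\sum_{j\in N_i}\|\nabla_jh\|^2\Big)\le CJ(M^2+R^2).
\]
For small $J$ it follows that $R\le C\sqrt J\,M$. Insert this in \eqref{withR} and
take $J_0$ small enough.
\end{proof}

\section{The log-Sobolev inequality for the Gibbs measure}\label{s6}

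\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat $f\in\FF$. For general $f$, the truncations
$\min\{m,\max\{|f|,1/m\}\}$ belong to $\FF$, have Dirichlet form at most $\DD(f)$,
and tend to $|f|$ pointwise and in $L^2(\nu)$, so Fatou's lemma applies.

Normalize $\nu f^2=1$. Starting from $f_0=f$, choose a site $i_n$ with
$\|\nabla_{i_n}f_n\|=M(f_n)=:M_n$, and put $f_{n+1}=T_{i_n}f_n$. The functions
$F_n=f_n^2$ satisfy $F_{n+1}=\E^{i_n}F_n$, $\nu F_n=1$ and $0<F_n\le\sup f^2$.

\medskip\noindent\emph{Step 1: comparing the losses of energy and entropy.}
In passing from $f_n$ to $f_{n+1}$, the term of $\DD$ at $i_n$, which equals
$M_n^2$, disappears. By \eqref{P2} with $\epsilon=1/(12d)$, each of the $2d$
neighbouring terms grows by at most $(2\epsilon+\epsilon^2)M_n^2\le M_n^2/(4d)$. By
Lemma \ref{sweep} no other term grows. Thus
$\DD(f_{n+1})\le\DD(f_n)-\frac12M_n^2$, and
\begin{equation}\label{sum}
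\sum_{n\ge0}M_n^2\le2\DD(f).
\end{equation}
By \eqref{P1},
$\ent_\nu F_n-\ent_\nu F_{n+1}=\nu(\ent_{\E^{i_n}}F_n)\le CM_n^2$. Summing, we
obtain for every $n$
\[
\ent_\nu f^2\le2C\,\DD(f)+\ent_\nu F_n .
\]
Since $\log t\le t-1$, we have $\ent_\nu F_n\le\nu F_n^2-1$. It remains to show
that $\nu F_n^2\to1$ along a subsequence.

\medskip\noindent\emph{Step 2: $F_n\to1$ weakly in $L^2(\nu)$.}
By \eqref{P1} there is a constant $C_f$ such that, for all $j$ and $n$,
\begin{equation}\label{almost}
\|F_n-\E^jF_n\|\le2(\sup f)\,\|f_n-T_jf_n\|\le C_fM_n .
\end{equation}
As $M_n\to0$, any weak limit point $F$ of $(F_n)$ satisfies $F=\E^jF$ for all $j$,
as well as $F\ge0$ and $\nu F=1$. Let $\Lambda$ be finite. The measure $\nu$ is
equivalent to the product of $\mu^{\otimes\Lambda}$ and its own marginal outside
$\Lambda$. So $F=\int F\,\mu(dx_j)$ almost everywhere for each $j\in\Lambda$, and
by Fubini's theorem $F$ is almost everywhere a function of the spins outside
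$\Lambda$. Hence $\nu(F\,\E^\Lambda G)=\nu(FG)$ for all bounded $G$. This says that
$F\nu$ is a Gibbs measure, and uniqueness gives $F=1$.

\medskip\noindent\emph{Step 3: convergence of the norms.}
Each $I-\E^j$ is an orthogonal projection of $L^2(\nu)$, and
$F_0-F_n=\sum_{m<n}(I-\E^{i_m})F_m$. By \eqref{almost} and \eqref{sum},
\begin{align*}
\big|\nu(F_nF_0)-\nu F_n^2\big|
&=\Big|\sum_{m<n}\nu\big[(F_n-\E^{i_m}F_n)(F_m-\E^{i_m}F_m)\big]\Big|\\
&\le C_f^2M_n\sum_{m<n}M_m\le C_f^2\sqrt{2nM_n^2\,\DD(f)} .
\end{align*}
Since $\sum M_n^2<\infty$, we have $nM_n^2\to0$ along a subsequence. By Step 2,
$\nu(F_nF_0)\to1$. Hence $\nu F_n^2\to1$ along that subsequence, and the theorem
holds with $\mathfrak C=2C$.
\end{proof}

\section{Examples}\label{s7}

\subsection{Proof of Corollary \ref{corH}}

The facts recalled in Section \ref{heis} give \eqref{A1} with $\tau=1$ and
$\theta=1+K$. Next,
\[
\dd\langle\nabla\dd,\nabla\phi\rangle
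=(p-\kappa\sin\dd)\,\dd^p+\kappa(p-1)\dd^{p-1}\cos\dd
\ge\tfrac12(p-|\kappa|)\,\dd^p-b
\]
for a suitable $b$, and $V$ is nondecreasing in $\dd(x)$. This is \eqref{A2}.
Finally $|\nabla_xV|^2=|\nabla_yV|^2=r^2(\dd(x)+\dd(y))^{2r-2}$, and both $r$ and
$2r-2$ lie in $[0,p]$. So \eqref{A3} holds and Theorem \ref{main} applies. \qed

\subsection{The couplings cannot be arbitrary}\label{counter}

Take the lattice $\Z$, with $\Spin=\R$, $\dd(x)=|x|$, $\phi(x)=x^{14}$ and
$V(x,y)=x^4y^4$. Then \eqref{LS} holds, since $\phi$ is a bounded perturbation of
a uniformly convex function, and \eqref{A1}--\eqref{A3} hold with $p=14$. So do
the conditions of \cite{KP}, with $s=14$ and the pointwise ones read at $x\ne0$.
Put
\[
L_n=|n|+2,\qquad J_{2n,2n+1}=L_n^4,\qquad J_{2n-1,2n}=2^{-|n|}.
\]
Deleting the bonds $\{2n-1,2n\}$ leaves a product $\nu_0$ of two-spin measures. Let
$Q=\sum_n2^{-|n|}x_{2n-1}^4x_{2n}^4$ be the deleted energy. By Lemma \ref{coer},
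the fourth moment of a spin given the others is uniformly bounded, under $\nu_0$
and under any Gibbs measure. Hence $\nu_0Q<\infty$, and
$\nu=e^{-Q}\nu_0/\nu_0(e^{-Q})$ is a Gibbs measure. Under any Gibbs measure,
$2^{-m}(x_{-2m-1}^4+x_{2m+2}^4)\to0$ almost surely. For such boundary conditions,
the energy of the deleted bonds meeting $[-2m,2m+1]$ tends to $Q$ in $L^1(\nu_0)$,
so $\E^{[-2m,2m+1]}G\to\nu G$ for bounded local $G$. Thus $\nu$ is the only Gibbs
measure.

Fix a nonzero smooth $\chi$ supported in $[1,2]$, and let $f_n=\chi(x_{2n})$. The
integral $\int e^{-\phi(y)-L^4x^4y^4}dy$ is comparable to $(1+L|x|)^{-1}$, so the
$n$th two-spin measure has normalizing constant comparable to $L_n^{-1}\log L_n$.
The $\nu_0$-density of $x_{2n}$ on $[1,2]$ is therefore comparable to
$1/\log L_n$. The same holds under $\nu$, by $e^{-Q}\le1$ and Jensen's inequality,
because $\nu_0(Q\mid x_{2n})$ is bounded on $[1,2]$ uniformly in $n$. Thus
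$\nu f_n^2$, $\DD(f_n)$ and $\nu(f_n\ne0)$ are all comparable to $1/\log L_n$. By
Jensen's inequality again,
\[
\frac{\ent_\nu f_n^2}{\DD(f_n)}
\ge\frac{\nu f_n^2}{\DD(f_n)}\,\log\frac1{\nu(f_n\ne0)}\longrightarrow\infty ,
\]
so $\nu$ satisfies no log-Sobolev inequality. The couplings here are unbounded;
the example says nothing about large finite $J$.

\end{document}
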